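# Armijo Line-search Can Make Noise-Contrastive Estimation Converge in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation (NCE) fits an unnormalized model by classifying data against noise. When the two distributions are far apart, the NCE loss is exponentially flat. Liu et al. (2022) obtained polynomial iteration bounds for exponential families by changing the loss, and left open whether the original loss admits such bounds. We resolve this question. We show that the NCE loss has curvature bounded by a multiple of its own value, which lets gradient descent with Armijo line-search (GD-LS) take exponentially large steps. GD-LS then converges linearly to the true parameter, with polynomial iteration complexity, for light-tailed polynomial energy-based models of fixed degree and for bounded-width Markov random fields. This holds however small the overlap between data and noise. In contrast, the assumptions that suffice for the modified loss do not suffice for the original one: under them, normalized GD and every monotone line-search can need exponentially many iterations. Finally, for the models above, we show that the sample complexity of NCE equals the inverse overlap up to polynomial factors.

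## 1 Introduction

Noise-contrastive estimation (Gutmann & Hyvärinen, 2012) learns a density $p$ without computing a partition function. It runs logistic regression to distinguish $p$ from a known noise density $q$. The method performs poorly when $p$ and $q$ are far apart, a failure known as the density chasm (Rhodes et al., 2020). This is the typical situation in high dimension, where the overlap of two distributions is often exponentially small.

Liu et al. (2022) asked whether this failure is statistical or algorithmic, and identified an algorithmic cause. Even with infinite data, gradient descent (GD) and Newton's method with standard step-sizes need exponentially many iterations to learn the mean of a one-dimensional Gaussian. They showed that normalized GD converges at a rate governed by the condition number of the Hessian at the optimum. They bounded this number for their Gaussian example and for pairs $p,q$ that are close, and left the general case open. For distant pairs, they introduced an exponential loss called eNCE. Thus the following question remained: *can gradient descent optimize the original NCE loss in polynomially many iterations when the noise is far from the data?*

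We answer it using an idea of Vaswani & Babanezhad (2025). They showed that if the gradient and Hessian of a loss $f$ are bounded by multiples of $f$, then Armijo line-search (Armijo, 1966) selects step-sizes of order at least $1/f$. Progress then depends on the *relative* sub-optimality. The NCE loss is exponentially flat where it is also exponentially small, and we show when these two effects cancel.

**Contribution 1.** In Sec. 2, we prove that the population NCE loss satisfies this non-uniform smoothness condition with polynomial constants, even for unbounded features. We also identify the quantity $\lambda$ that controls its relative curvature at the optimum. It is the least eigenvalue of the feature second moments under the normalized harmonic mean of $p$ and $q$.

**Contribution 2.** In Sec. 3, we prove that GD with Armijo line-search (GD-LS) converges linearly to the true parameter. The rate has no explicit dependence on the dimension, and depends only polylogarithmically on the overlap.

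**Contribution 3.** In Sec. 4, we prove that $1/\lambda$ is polynomially bounded for two standard model classes. The first consists of light-tailed densities whose logarithm is a polynomial of fixed degree. It includes all non-degenerate multivariate Gaussians, as well as multimodal targets with Gaussian noise. The second consists of bounded-width Markov random fields.

For these classes, we need neither the closeness assumption nor the modified loss of Liu et al. (2022), and the dependence on the accuracy improves from $1/\epsilon^2$ to $\ln(1/\epsilon)$. Other remedies for the density chasm introduce intermediate distributions (Rhodes et al., 2020; Chehab et al., 2023) or optimize a different objective (Jiang et al., 2023). We leave both the loss and the noise unchanged.

**Contribution 4.** In Sec. 5, we show that the answer is negative under the regularity conditions used for eNCE. We construct a family that satisfies them, but whose NCE Hessian has an exponential condition number. Normalized GD is exponentially slow on it, and so is every monotone line-search when the dimension is large. A polynomial dependence on $1/\lambda$ is therefore unavoidable in a dimension-free bound.

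**Contribution 5.** Finally, in Sec. 6, we extend the guarantee to the empirical loss and determine the sample complexity of NCE up to polynomial factors. For the models in Sec. 4, the exponential cost of distant noise lies entirely in the number of samples.

## 2 Problem Formulation

Let $p$ and $q$ be positive probability densities with respect to a common measure. Let $\phi(x)\in\mathbb R^m$ be a feature vector whose first coordinate equals $1$. We consider the unnormalized model $q(x)e^{\langle\theta,\phi(x)\rangle}$ and assume that it is well-specified:
$$p(x)=q(x)\,e^{\langle\theta^*,\phi(x)\rangle}.$$
This holds whenever $p$ and $q$ belong to the same exponential family. The first coordinate of $\theta$ is the learned log-normalizer, and $\theta=0$ corresponds to the noise. With $\ell(u):=\ln(1+e^{-u})$, the NCE loss is
$$f(\theta):=\tfrac12\,\mathbb E_p\,\ell(\langle\theta,\phi\rangle)+\tfrac12\,\mathbb E_q\,\ell(-\langle\theta,\phi\rangle).\tag{1}$$
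It is convex and minimized at $\theta^*$. We write $f^*:=f(\theta^*)$. For an initialization $\theta_0$, we fix $R\ge\max\{1,\|\theta^*\|,\|\theta_0-\theta^*\|\}$. We also define
$$w:=\frac{pq}{p+q},\qquad W:=\int w,\qquad \bar w:=\frac wW .$$
We call $W$ the *overlap* and $\bar w$ the *overlap distribution*. Since $W\le\frac12\int\sqrt{pq}$, the overlap of two distinct i.i.d. product distributions decays exponentially with the dimension.

**Assumption 1.** There are $\sigma,s\ge1$ such that, under both $p$ and $q$ and for every unit vector $v$,
$$\mathbb E\exp\big((|\langle v,\phi\rangle|/\sigma)^{1/s}\big)\le2.$$

**Assumption 2.** There is $\lambda\in(0,1]$ such that $\mathbb E_{\bar w}[\phi\phi^\top]\succeq\lambda I$.

The case $s=1$ of Assn. 1 corresponds to sub-exponential features, and larger $s$ accommodates polynomial features. We verify Assn. 2 in Sec. 4.

We call a number $B$ *admissible* if
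$$B\ge\sigma(4s)^s\qquad\text{and}\qquad e^{-(B/\sigma)^{1/s}}\le\frac{\lambda W}{8B^2}.\tag{2}$$
In statements that do not use Assn. 2, one may set $\lambda=1$ here. Every number above an admissible one is admissible. Throughout, $O(\cdot)$ hides constants that depend only on $s$ and the line-search parameters. All proofs are in the appendix.

**Proposition 1.** Under Assn. 1, $\ln(1/W)=O(\sigma R)$, and there is an admissible $B=O\big(\sigma\,[\sigma R+\ln(1/\lambda)]^s\big)$. For every admissible $B$ and all $\theta$,
$$\|\nabla f(\theta)\|\le2B\,f(\theta),\qquad\|\nabla^2f(\theta)\|\le2B^2f(\theta).\tag{3}$$

Vaswani & Babanezhad (2025) verify bounds of this form for logistic regression on a finite dataset, with constants determined by the largest feature norm. Here the features are unbounded, and truncating them leaves an additive error. However, $f\ge W$ everywhere, so an error below $W$ can be absorbed into $f$. This costs only a power of $\ln(1/W)$.

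The next proposition shows that the same factor $W$ sets the scale of both the optimal loss and the curvature near the optimum.

**Proposition 2.** Under Assn. 1 and 2, for every admissible $B$, we have $W\le f^*\le5RBW$, and
$$\nabla^2f(\theta)\succeq\frac{\lambda W}{11}\,I\qquad\text{whenever }\|\theta-\theta^*\|\le1/B.$$

Hence the ratio of curvature to loss has no factor of $W$. In the next section, we show that this ratio determines the speed of GD-LS.

## 3 GD with Armijo Line-search

We state the method for a positive objective $F$, so that it also applies to the empirical loss.

> **Algorithm 1 (GD-LS).** Input: $\theta_0$, $c\in(\frac12,1)$, $\beta\in(0,1)$. For $t=0,1,\dots$:
> 1. Choose a trial step-size $\eta\ge1/F(\theta_t)$.
> 2. While $F(\theta_t-\eta\nabla F(\theta_t))>F(\theta_t)-c\,\eta\|\nabla F(\theta_t)\|^2$, replace $\eta$ by $\beta\eta$.
> 3. Set $\eta_t=\eta$ and $\theta_{t+1}=\theta_t-\eta_t\nabla F(\theta_t)$.

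The method uses no problem-dependent constants. The following lemma is a version of Lemma 1 in Vaswani & Babanezhad (2025).

**Lemma 1.** If $F>0$ is twice continuously differentiable and satisfies Eq. (3) with $B\ge1$, then
$$\eta_t\ge\frac{\beta(1-c)}{3B^2F(\theta_t)}.$$

In particular, the trial value $1/F(\theta_t)$ requires $O(\ln(2B))$ function evaluations per iteration. We now state a general convergence theorem.

**Theorem 1.** Let $F$ be as in Lemma 1 and convex, with a minimizer $\bar\theta$ such that $\|\theta_0-\bar\theta\|\le D$. Let $C_0:=\frac{3c}{\beta(1-c)(2c-1)}$.

(a) If $T\ge C_0B^2D^2(1+1/\epsilon)$, then $F(\theta_T)\le(1+\epsilon)F(\bar\theta)$.

(b) Suppose that, for some $\mu>0$, $\nabla^2F(\theta)\succeq\mu F(\bar\theta)I$ whenever $\|\theta-\bar\theta\|\le\frac1{2B}$. Then, for all $T$,
$$\|\theta_T-\bar\theta\|^2\le e^{-T/\kappa}D^2,\qquad\kappa:=C_0B^2\left[D^2+\frac{2(1+2BD)}{\mu}\right].$$

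*Proof sketch.* Convexity, the Armijo condition and Lemma 1 give
$$\|\theta_{t+1}-\bar\theta\|^2\le\|\theta_t-\bar\theta\|^2-\frac1{C_0B^2}\cdot\frac{F(\theta_t)-F(\bar\theta)}{F(\theta_t)}.\tag{4}$$
Summing proves (a). For (b), convexity extends the local quadratic growth to the ball of radius $D$. The relative sub-optimality in Eq. (4) is then at least a fixed multiple of $\|\theta_t-\bar\theta\|^2$. ∎

Eq. (4) and part (a) follow the comparator argument of Vaswani & Babanezhad (2025, Thm. 2). Related multiplicative guarantees for logistic regression are due to Axiotis & Sviridenko (2023). Prop. 2 gives $\mu=\lambda/(55RB)$ for NCE, and hence the following result.

**Corollary 1.** Let Assn. 1 hold, let $B$ be admissible, and let $\epsilon\in(0,\frac12)$. GD-LS ensures $f(\theta_T)\le(1+\epsilon)f^*$ after $O(B^2R^2/\epsilon)$ iterations. If Assn. 2 also holds, it ensures $\|\theta_T-\theta^*\|\le\epsilon$ after
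$$T=O\left(\frac{B^4R^2}{\lambda}\,\ln\frac R\epsilon\right)\ \text{iterations}.$$

The overlap enters these bounds only through $B$. Very large step-sizes are necessary for such a result.

**Proposition 3.** Under Assn. 1, let $B$ be admissible and let $\|\theta_0-\theta^*\|=1/B$. If GD with any non-negative step-sizes halves this distance in $T$ iterations, then $\sum_{t<T}\eta_t\ge1/(402RB^3W)$.

Thus GD with polynomially bounded step-sizes is exponentially slow whenever $W$ is exponentially small. It remains to bound $\lambda$.

## 4 GD-LS for Energy-based Models

The overlap distribution can be concentrated far in the tails of both $p$ and $q$, so their moments say little about it. We use a local property instead. Since $1/w=1/p+1/q$, for any two points $x,y$ and any $g\ge0$,
$$p(y)\ge e^{-g}p(x)\ \text{ and }\ q(y)\ge e^{-g}q(x)\quad\Longrightarrow\quad\bar w(y)\ge e^{-g}\bar w(x).\tag{5}$$
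The overlap distribution therefore inherits the local regularity of $p$ and $q$, with no dependence on $W$. This prevents it from concentrating on the zero set of a low-degree polynomial.

### 4.1 Polynomial energies

Let $\phi(x)$ list the $m=\binom{d+k}{k}$ monomials of degree at most $k$ in $x\in\mathbb R^d$.

**Proposition 4.** Let $\ln p$ and $\ln q$ be polynomials of degree at most $k$ on $\mathbb R^d$, each with non-constant coefficients of $\ell_1$ norm at most $S\ge1$. Suppose that $\mathbb E\,e^{\|x\|_\infty/\sigma_0}\le2$ under both, for some $\sigma_0\ge2$. Then Assn. 1 holds with $s=k$ and $\sigma=\sqrt m\,(2\sigma_0)^k$, and $\|\theta^*\|=O(\sigma S)$. Moreover, Assn. 2 holds with
$$\frac1\lambda=2e\,m\,\big[5kS(1+X)^k\big]^{2k},\qquad X:=\sigma_0\ln(4/W).$$

By Prop. 1, $\ln(1/W)=O(\sigma^2S)$. Every quantity in Cor. 1 is therefore polynomially bounded.

**Corollary 2.** For each fixed $k$, in the setting of Prop. 4, GD-LS started at $\theta_0=0$ ensures $\|\theta_T-\theta^*\|\le\epsilon$ after $\mathrm{poly}(d,S,\sigma_0)\cdot\ln(1/\epsilon)$ iterations.

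For $k=2$, this covers Gaussians with unknown mean and covariance and arbitrary Gaussian noise. The bound is polynomial in $d$ and in the norms of the means, covariances and precision matrices. For $k\ge4$, the target can be multimodal. The proof uses neither log-concavity nor an isoperimetric inequality.

### 4.2 Markov random fields

Now let $x\in\{-1,1\}^d$, and let $\phi(x)$ list the $m$ multilinear monomials of degree at most $k$. The case $k=2$ is the Ising model.

**Proposition 5.** Let $\ln p$ and $\ln q$ be multilinear polynomials of degree at most $k$. Suppose that flipping one coordinate changes each of them by at most $G$. Then Assn. 1 holds with $s=1$ and $\sigma=2\sqrt m$, and $\|\theta^*\|\le2dG$. Moreover, Assn. 2 holds with $1/\lambda=4m(3d)^{2k}e^{kG}$.

**Corollary 3.** For each fixed $k$, in the setting of Prop. 5, GD-LS started at $\theta_0=0$ ensures $\|\theta_T-\theta^*\|\le\epsilon$ after $e^{kG}\,\mathrm{poly}(d,G)\cdot\ln(1/\epsilon)$ iterations.

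For example, Ising models with bounded degree, weights and fields, trained against uniform noise, have $G=O(1)$. Their overlap can be as small as $e^{-\Omega(d)}$.

Next, we show that some condition of this kind is necessary.

## 5 Line-search with a Degenerate Overlap

The eNCE guarantee of Liu et al. (2022) assumes bounded parameters, a Lipschitz log-partition function, and feature second moments whose extreme eigenvalues are bounded above, bounded below and Lipschitz in the parameter. It is polynomial in these constants, with no further dependence on the dimension. The following family shows that the same guarantee fails for NCE.

Fix $M>0$ and $d\ge1$. Let $x=(j,y)\in\mathbb Z\times\mathbb R^d$ and $\phi(x)=(1,j,y)$. The marginals of $j$ are the discrete Gaussians
$$p(j)\propto e^{-(j-M)^2/2},\qquad q(j)\propto e^{-(j+M)^2/2}.$$
Under both distributions, $y\sim\mathcal N(0,I)$ given $j\ne0$, and $y\sim\mathcal N(0,A)$ given $j=0$. Here $A$ is tridiagonal, with $\frac12$ on the diagonal and $-\frac14$ beside it, so $0\prec A\prec I$. The true parameter is $\theta^*=(0,2M,0)$.

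**Theorem 2.** The following statements hold for all sufficiently large $M$, with constants independent of $d$.

(a) Consider the distributions proportional to $q(x)e^{aj+\langle v,y\rangle}$ with $\|(a,v)\|\le4M$. On this parameter set, the log-partition function is $O(M)$-Lipschitz. The matrix $\mathbb E[\phi\phi^\top]$ is $O(M^3)$-Lipschitz in operator norm, and its eigenvalues lie between $\Omega(M^{-2})$ and $O(M^2)$. Assn. 1 holds with $s=1$ and $\sigma=O(M)$.

(b) The best constant in Assn. 2 is $\lambda=\Theta(e^{-M})$, and $\nabla^2f(\theta^*)$ has condition number $\Omega(e^M)$.

(c) For every $h\in(0,1]$, there is $\theta_0$ within distance $3$ of $\theta^*$ from which normalized GD,
$$\theta_{t+1}=\theta_t-h\,\nabla f(\theta_t)/\|\nabla f(\theta_t)\|,$$
satisfies $\|\theta_t-\theta^*\|\ge1$ for all $t\le e^{M/4}$.

(d) There is $\theta_0$ within distance $3$ of $\theta^*$ from which every GD sequence with non-negative step-sizes and non-increasing loss satisfies $\|\theta_t-\theta^*\|\ge1$ for all $t<\lfloor\min\{d,e^{M/6}\}\rfloor$.

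The overlap distribution is concentrated on $j=0$, where the coefficient of $j$ has no effect on the loss. Parts (b) and (c) already hold for $d=1$.

In part (d), the feature $y$ prevents any monotone line-search from taking the long steps needed to learn this coefficient. Taking $d\ge e^{M/6}$ gives a lower bound of $\Omega(\lambda^{-1/6})$ while $B$ and $R$ are polynomial in $M$. Hence the polynomial dependence on $1/\lambda$ in Cor. 1 cannot be removed. The relative-accuracy guarantee on the loss still applies to this family.

## 6 GD-LS for the Empirical Loss

Let $\hat f$ be the loss in Eq. (1), with each expectation replaced by an average over $n$ samples. All $2n$ samples are independent. The NCE estimator is the minimizer of $\hat f$.

**Theorem 3.** (a) With probability at least $1-4nW$, the loss $\hat f$ has no minimizer.

(b) Let Assn. 1 and 2 hold and let $\delta\in(0,1)$. Take an admissible $B\ge\sigma\,[\ln(16nm/\delta)]^s$, set $\hat B:=\sqrt m\,B$, and let $0<\epsilon\le1/(2\hat B)$. Suppose that
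$$n\ge\frac{1000\,\hat B^2}{\delta\,\lambda^2\epsilon^2}\cdot\frac1W.$$
Then, with probability at least $1-\delta$, $\hat f$ has a unique minimizer $\hat\theta$, and $\|\hat\theta-\theta^*\|\le\epsilon$. On the same event, GD-LS applied to $\hat f$ ensures $\|\theta_T-\theta^*\|\le2\epsilon$ after $O\big(\frac{\hat B^4R^2}\lambda\ln\frac R\epsilon\big)$ iterations.

The quantity $\hat B$ depends on $n$ only through $\ln n$. For the models in Sec. 4, the NCE estimator therefore needs $1/W$ samples up to polynomial factors. With that many samples, GD-LS computes it in polynomially many passes over the data.

In comparison, Lee et al. (2023) proved that NCE can have exponentially large error for a product target with Gaussian noise, and Ryu et al. (2025) gave finite-sample upper bounds for bounded features. Thm. 3 allows unbounded features, and its upper and lower bounds have the same exponential factor for every pair $p,q$ in Sec. 4.

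## 7 Conclusion

We determined when the flatness of the NCE loss obstructs gradient descent. A small overlap rescales the loss and its derivatives together, and Armijo line-search compensates for this automatically. This gives polynomial iteration complexity for polynomial energy-based models and bounded-width Markov random fields. A degenerate overlap distribution, on the other hand, can defeat every monotone line-search, even in a family with well-conditioned moments.

We have not optimized the exponents in our bounds, and the correct power of $1/\lambda$ lies between $1/6$ and $1$. Our analysis also assumes a well-specified model that is log-linear in its parameters. Extending it to misspecified or neural models remains open.

---

# Supplementary Material

## Organization of the Appendix

- A: Proofs for Sec. 2
- B: Proofs for Sec. 3
- C: Proofs for Sec. 4
- D: Proofs for Sec. 5
- E: Proofs for Sec. 6

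## A Proofs for Sec. 2

We use three properties of the logistic loss, for which $|\ell'(u)|=1/(1+e^u)$:
$$\ell''\le|\ell'|\le\min\{1,\ell\},\qquad\ell(u)\le2(1+|u|)\,|\ell'(u)|,\qquad\ell''(u+a)\ge e^{-|a|}\ell''(u).\tag{6}$$
The first uses $z/(1+z)\le\ln(1+z)$. For the second, $\ell(u)\le e^{-u}\le2|\ell'(u)|$ when $u\ge0$, while $\ell(u)\le1+|u|$ and $|\ell'(u)|\ge\frac12$ when $u<0$. The third follows from $|\ell'''|\le\ell''$, as in Bach (2010).

Let $Z$ equal $\phi(x)$ with $x\sim p$, or $-\phi(x)$ with $x\sim q$, each with probability $\frac12$. Then $f(\theta)=\mathbb E\,\ell(\langle\theta,Z\rangle)$, and Assn. 1 justifies differentiating under the expectation. With $z:=\langle\theta^*,\phi\rangle=\ln(p/q)$,
$$p\,|\ell'(z)|=q\,|\ell'(-z)|=(p+q)\,\ell''(z)=w.\tag{7}$$
Consequently,
$$\nabla f(\theta^*)=0,\qquad\nabla^2f(\theta^*)=\frac W2\,\mathbb E_{\bar w}[\phi\phi^\top],\qquad f^*\ge\mathbb E|\ell'(\langle\theta^*,Z\rangle)|=W.\tag{8}$$

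Let $B$ be admissible, let $v$ be a unit vector, and let $U=|\langle v,\phi\rangle|$. For $0\le i\le4$, the function $u^ie^{-(u/\sigma)^{1/s}}$ is non-increasing on $[\sigma(4s)^s,\infty)$. Hence, under both $p$ and $q$,
$$\mathbb E\big[U^i\mathbf 1\{U>B\}\big]\le2B^ie^{-(B/\sigma)^{1/s}}\le\tfrac14B^{i-2}\lambda W.\tag{9}$$
Since $w\le p$, the same bound holds for integrals against $w$. Note also that $B\ge4$.

**Proof of Proposition 1.** By Markov's inequality, $|z|\le\sigma R(\ln4)^s\le2^s\sigma R$ with probability at least $\frac12$ under $p$. Therefore
$$W=\mathbb E_p\frac1{1+e^z}\ge\tfrac14e^{-2^s\sigma R}.$$
Write $B=\sigma\Lambda^s$. Eq. (2) asks that $\Lambda\ge4s$ and $\Lambda-2s\ln\Lambda\ge\ln\frac{8\sigma^2}{\lambda W}$. Both hold for some $\Lambda=O(\sigma R+\ln(1/\lambda))$.

For $i\in\{1,2\}$, split the expectation according to whether $|\langle v,Z\rangle|\le B$. Eqs. (6), (8) and (9) give
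$$\mathbb E\big[|\ell^{(i)}(\langle\theta,Z\rangle)|\,|\langle v,Z\rangle|^i\big]\le B^if(\theta)+B^iW\le2B^if(\theta).$$
Taking the supremum over unit vectors $v$ proves Eq. (3). ∎

**Proof of Proposition 2.** The lower bound on $f^*$ is in Eq. (8). By Eqs. (6), (7) and (9),
$$f^*\le2\int w\,(1+|z|)\le2W+2R\big(BW+\tfrac14W\big)\le5RBW.$$
Neither bound uses Assn. 2.

Now let $\theta=\theta^*+ru$ with $\|u\|=1$ and $0\le r\le1/B$, and let $v$ be a unit vector. By Eqs. (6) and (7),
$$v^\top\nabla^2f(\theta)v\ge\frac1{2e}\int w\,\langle v,\phi\rangle^2\,\mathbf 1\{|\langle u,\phi\rangle|\le B\}.$$
Without the indicator, the integral is at least $\lambda W$. By Eq. (9), the omitted part is at most
$$B^2\,\mathbb P_p(|\langle u,\phi\rangle|>B)+\mathbb E_p\big[\langle v,\phi\rangle^2\mathbf 1\{|\langle v,\phi\rangle|>B\}\big]\le\frac{\lambda W}2.$$
Hence $v^\top\nabla^2f(\theta)v\ge\lambda W/(4e)\ge\lambda W/11$. ∎

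## B Proofs for Sec. 3

**Proof of Lemma 1.** Eq. (3) gives $\nabla^2\ln F\preceq\nabla^2F/F\preceq2B^2I$. Fix $\theta$ and $\eta>0$ such that $h:=\eta F(\theta)\le\frac{1-c}{3B^2}$. Let $a:=\eta\|\nabla F(\theta)\|^2/F(\theta)$, so that $a\le4B^2h$. The quadratic upper bound for $\ln F$, followed by $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$\frac{F(\theta-\eta\nabla F(\theta))}{F(\theta)}\le e^{-a(1-B^2h)}\le1-a\Big(1-B^2h-\frac a2\Big)\le1-a(1-3B^2h)\le1-ca.$$
This is the Armijo condition. So every $\eta\le\frac{1-c}{3B^2F(\theta)}$ is accepted. The trial value exceeds this threshold, and backtracking undershoots it by at most a factor $\beta$. ∎

**Proof of Theorem 1.** Write $r_t=\|\theta_t-\bar\theta\|$, $F_t=F(\theta_t)$ and $\bar F=F(\bar\theta)$. The Armijo condition implies $\eta_t\|\nabla F(\theta_t)\|^2\le(F_t-\bar F)/c$. By convexity,
$$r_{t+1}^2\le r_t^2-2\eta_t(F_t-\bar F)+\eta_t^2\|\nabla F(\theta_t)\|^2\le r_t^2-\Big(2-\frac1c\Big)\eta_t(F_t-\bar F).$$
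Lemma 1 now gives Eq. (4). In particular, $r_t\le D$ for all $t$.

(a) Suppose that $F_T>(1+\epsilon)\bar F$. Since $F_t$ is non-increasing, $(F_t-\bar F)/F_t>\epsilon/(1+\epsilon)$ for all $t\le T$. Summing Eq. (4) gives $T<C_0B^2D^2(1+1/\epsilon)$.

(b) Let $\rho=1/(2B)$. If $r_t\le\rho$, the Hessian bound gives $F_t-\bar F\ge\frac12\mu\bar Fr_t^2$. If $r_t>\rho$, convexity along the segment from $\bar\theta$ gives $F_t-\bar F\ge\frac12\mu\bar F\rho r_t$. Since $r_t\le D$, in both cases
$$F_t-\bar F\ge\frac{\mu\bar F\,r_t^2}{2(1+2BD)}.$$
For $r_t>0$, it follows that
$$\frac{F_t}{F_t-\bar F}=1+\frac{\bar F}{F_t-\bar F}\le\frac1{r_t^2}\left[D^2+\frac{2(1+2BD)}\mu\right].$$
Substituting into Eq. (4) gives $r_{t+1}^2\le(1-1/\kappa)r_t^2\le e^{-1/\kappa}r_t^2$. This also holds when $r_t=0$. ∎

**Proof of Proposition 3.** By Eq. (3), $\ln f$ is $2B$-Lipschitz. Points within $1/(2B)$ of $\theta_0$ are within $3/(2B)$ of $\theta^*$. At such points, $f\le e^3f^*$, and so $\|\nabla f\|\le10e^3RB^2W\le201RB^2W$.

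To halve the distance to $\theta^*$, GD must reach distance at least $1/(2B)$ from $\theta_0$. All gradients used until this first happens obey the above bound. Hence $201RB^2W\sum_{t<T}\eta_t\ge1/(2B)$. ∎

## C Proofs for Sec. 4

**Proof of Proposition 4.**

*Tails.* For a unit vector $v$, we have $|\langle v,\phi(x)\rangle|\le\sqrt m\,(1+\|x\|_\infty)^k$. By Jensen's inequality, the expectation in Assn. 1 is at most $\mathbb E\,e^{(1+\|x\|_\infty)/(2\sigma_0)}\le e^{1/4}\sqrt2\le2$.

*Parameter norm.* Write $\ln(p/q)=\theta_1^*+g$, where $g$ has no constant term. The coefficients of $g$ have norm at most $2S$, so $\mathbb E|g|=O(\sigma S)$ under both distributions. Since $\mathbb E_q\ln(p/q)\le0\le\mathbb E_p\ln(p/q)$, we have $-\mathbb E_pg\le\theta_1^*\le-\mathbb E_qg$. Hence $\|\theta^*\|=O(\sigma S)$.

*Localization.* Let $K=[-X,X]^d$. Then $\bar w(K^c)\le\mathbb P_p(K^c)/W\le\frac12$. On $[-X-1,X+1]^d$, both $\ln p$ and $\ln q$ are Lipschitz in $\|\cdot\|_\infty$ with constant $G:=kS(1+X)^{k-1}\ge1$. By Eq. (5),
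$$\bar w(x+u/G)\ge\bar w(x)/e\qquad\text{for }x\in K,\ u\in[-1,1]^d.$$
Let $P=\langle v,\phi\rangle$ with $\|v\|=1$, and let $u$ be uniform on $[-1,1]^d$. By translation invariance of Lebesgue measure,
$$\mathbb E_{\bar w}P^2=\mathbb E_u\int\bar w(x+u/G)\,P(x+u/G)^2\,dx\ge\frac1{2e}\,\min_{x\in K}\mathbb E_uP(x+u/G)^2.\tag{10}$$

*A polynomial on a small cube.* Let $|Q|_1$ denote the sum of the absolute coefficients of a polynomial $Q$. This norm is submultiplicative. The Legendre recurrence $(i+1)P_{i+1}=(2i+1)uP_i-iP_{i-1}$ gives $|P_i|_1\le(1+\sqrt2)^i$. The orthonormal polynomials $L_i=\sqrt{2i+1}\,P_i$ therefore satisfy $|L_i|_1\le5^i$.

Fix $x\in K$ and expand
$$P(x+u/G)=\sum_{|\alpha|\le k}\gamma_\alpha\prod_iL_{\alpha_i}(u_i),\qquad\text{so that}\qquad\mathbb E_uP(x+u/G)^2=\|\gamma\|^2.$$
Substitute $u_i=G(y_i-x_i)$ to recover $P(y)$. Each of these affine polynomials has $|\cdot|_1$ norm at most $G(1+X)$. Hence
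$$1=\|v\|\le|P|_1\le[5G(1+X)]^k\sqrt m\,\|\gamma\|.$$
Combining this with Eq. (10) gives the stated $\lambda$. ∎

**Proof of Proposition 5.** Since $\|\phi\|=\sqrt m$ and $e^{1/2}\le2$, Assn. 1 holds. The function $\ln(p/q)$ takes a non-negative and a non-positive value, and changes by at most $2G$ per flip. It is therefore bounded by $2dG$ in absolute value, and Parseval's identity gives $\|\theta^*\|\le2dG$.

For Assn. 2, we condition on all but a few coordinates, as in the anti-concentration arguments of Klivans & Meka (2017). Let $P(x)=\sum_{|I|\le k}v_Ix_I$, where $x_I=\prod_{i\in I}x_i$ and $\|v\|=1$. Choose $I$ to maximize $|v_I|(3d)^{|I|}$. Then
$$|v_I|\ge\frac1{\sqrt m\,(3d)^k},\qquad\sum_{J\supsetneq I}|v_J|\le|v_I|\sum_{i\ge1}d^i(3d)^{-i}=\frac{|v_I|}2.$$
Fix the coordinates outside $I$. The coefficient of $x_I$ in the restricted polynomial is $\sum_{J\supseteq I}v_Jx_{J\setminus I}$, which has absolute value at least $|v_I|/2$. So the uniform average of $P^2$ on this subcube is at least $v_I^2/4$.

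By Eq. (5), the conditional law of $\bar w$ on the subcube is at least $e^{-kG}$ times the uniform law. Averaging over the fixed coordinates gives $\mathbb E_{\bar w}P^2\ge e^{-kG}v_I^2/4\ge\lambda$. ∎

## D Proofs for Sec. 5

**Proof of Theorem 2(a).** Under the tilt $(a,v)$, the mass of $j$ is proportional to $\rho_je^{-(j-a+M)^2/2}$. Here $\rho_j=1$ for $j\ne0$, and $\rho_0=e^{-v^\top(I-A)v/2}\le1$. Given $j$, the vector $y$ is $\mathcal N(v,I)$ if $j\neq0$, and $\mathcal N(Av,A)$ if $j=0$.

There are two distinct non-zero integers $j_1,j_2$ within $\frac32$ of $a-M$. The normalizer of the mass function therefore lies in $[e^{-9/8},4]$, and each of $j_1,j_2$ has probability at least $1/13$.

It follows that $j-(a-M)$ has Gaussian tails with absolute constants. Since $|a-M|\le5M$ and $\|v\|\le4M$, every unit linear functional of $\phi$ is sub-exponential with scale $O(M)$. This proves Assn. 1 and the upper eigenvalue bound. The gradient of the log-partition function is a mean of features, and directional derivatives of $\mathbb E\langle u,\phi\rangle^2$ have the form $\mathrm{Cov}(\langle u,\phi\rangle^2,\langle u',\phi\rangle)$. These are $O(M)$ and $O(M^3)$ respectively.

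For the lower eigenvalue bound, for any $(b',a',u)$,
$$\mathbb E(b'+a'j+\langle u,y\rangle)^2\ge\tfrac1{13}\big(o_1^2+o_2^2+\|u\|^2\big),\qquad o_i:=b'+a'j_i+\langle u,v\rangle.$$
We have $a'=(o_1-o_2)/(j_1-j_2)$ and $b'=o_1-a'j_1-\langle u,v\rangle$. Hence $\|(b',a',u)\|=O(M)\,\|(o_1,o_2,u)\|$, which completes the proof. ∎

**Proof of Theorem 2(b).** Let $p_0$ be the common probability of $j=0$. Then
$$\min\{p(j),q(j)\}=p_0e^{-M|j|-j^2/2},$$
and $w(j)$ lies between half of this value and the whole. So $\bar w(j)=\Theta(e^{-M|j|-j^2/2})$. The conditional law of $y$ under $\bar w$ is the same as under $p$.

Keeping only $j\in\{0,1\}$ gives
$$\mathbb E_{\bar w}(b'+a'j+\langle u,y\rangle)^2=\Omega(e^{-M})\,\big(b'^2+(b'+a')^2+\|u\|^2\big),$$
so $\lambda=\Omega(e^{-M})$. On the other hand, $\mathbb E_{\bar w}j^2=O(e^{-M})$, while the constant feature has second moment $1$. Both claims now follow from Eq. (8). ∎

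**Decomposition of the loss.** Write $\theta=(b,a,v)$ and $\psi(u):=\frac12[\ell(u)+\ell(-u)]=\ln(2\cosh(u/2))$. Since $q(j)=p(-j)$, we have $f=p_0(\Phi+\Psi)$, where
$$\Phi(b,v)=\mathbb E_{y\sim\mathcal N(0,A)}\,\psi(b+\langle v,y\rangle),$$
$$\Psi(b,a,v)=\frac12\sum_{j\ne0}e^{Mj-j^2/2}\,\mathbb E_{y\sim\mathcal N(0,I)}\big[\ell(aj+b+\langle v,y\rangle)+\ell(aj-b-\langle v,y\rangle)\big]\ge0.$$
For $y\sim\mathcal N(0,\Sigma)$, Gaussian integration by parts gives $\nabla_v\mathbb E\,g(\langle v,y\rangle)=\mathbb E[g''(\langle v,y\rangle)]\,\Sigma v$. Thus
$$\nabla_v\Phi=\alpha Av,\qquad\nabla_v\Psi=\zeta v,$$
for scalars $\alpha,\zeta\ge0$ that depend on $\theta$. Since $\psi''(u)\ge\frac14(1-u^2/4)$, we have $\alpha\ge\frac18$ when $b=0$ and $v^\top Av\le1$.

Let $\mathcal U:=\{|b|\le1,\ 2M-3\le a\le2M-1,\ \|v\|\le1\}$. There is an absolute constant $C$ such that, on $\mathcal U$,
$$\Psi,\ |\partial_b\Psi|,\ |\partial_a\Psi|,\ \zeta\ \le\ \xi:=CMe^{-M}.\tag{11}$$
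To see this for $j\ge1$, bound $\ell(u)$, $|\ell'(u)|$ and $\ell''(u)$ by $e^{-u}$. The $j$-th term is then $O(je^{-Mj+3j-j^2/2})$. For $j\le-1$, bound them by $1+|u|$. The $j$-th term is then $O(M|j|e^{-M|j|-j^2/2})$. Summing over $j$ proves Eq. (11).

**Proof of Theorem 2(c).** Take $\theta_0=(h/2,\,2M-2,\,0)$, whose distance from $\theta^*$ lies in $[2,3]$. If $h\le e^{-M/4}$, the iterates travel a distance of at most $1$ in $e^{M/4}$ steps, which proves the claim.

Suppose that $h>e^{-M/4}$. The coordinate $v$ remains zero. At a point of $\mathcal U$ with $v=0$ and $|b|\in[h/4,3h/4]$,
$$|\partial_b\Phi|=\tfrac12\tanh(|b|/2)\ge h/20.$$
For large $M$, Eq. (11) shows that $\partial_bf$ has the sign of $b$, that $|\partial_bf|\ge p_0h/40$, and that $|\partial_af|\le p_0\xi$. The normalized gradient is therefore within $40\xi/h$ of $(\operatorname{sign}b,0,0)$.

For $t\le e^{M/4}$ and large $M$, we have $40\xi t\le h/4$. By induction, $\theta_t$ is within $40\xi t$ of $((-1)^th/2,\,2M-2,\,0)$ for all such $t$. Its distance from $\theta^*$ is therefore at least $1$. ∎

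**Proof of Theorem 2(d).** Let $N=\lfloor\min\{d,e^{M/6}\}\rfloor$ and $r=\sqrt\xi$, and take $\theta_0=(0,\,2M-2,\,re_1)$. For large $M$,
$$12Nr\le1\qquad\text{and}\qquad1536N^{11/2}\xi\le\tfrac12.$$
By the symmetry of $y$, $\partial_bf=0$ when $b=0$. Hence $b_t=0$ for all $t$. With $h_t:=p_0\eta_t$,
$$v_{t+1}=v_t-h_t(\alpha_tA+\zeta_tI)v_t.$$
In particular, $v_t$ is supported on its first $t+1$ coordinates. We use three facts.

*Fact 1.* If $v$ is supported on its first $N$ coordinates, then $\|v\|^2\le4N^2v^\top Av$. Indeed, pad $v$ with a zero at each end. Then $4v^\top Av$ is the sum of its squared consecutive differences. By Cauchy–Schwarz, each squared coordinate is at most $4Nv^\top Av$.

*Fact 2.* For $t<N$, we have $\|v_t\|\le12Nr\le1$. To prove this, note that $\Phi(0,v)-\ln2$ is an increasing function of $\tau=\sqrt{v^\top Av}$. It vanishes at $\tau=0$, and its derivative is $\alpha\tau\ge\tau/8$ for $\tau\le1$. It is therefore at least $\min\{\tau^2,1\}/16$. Since the loss is non-increasing and $\Psi\ge0$,
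$$\Phi(0,v_t)\le f(\theta_0)/p_0\le\ln2+r^2/8+\xi\le\ln2+2r^2.$$
As $32r^2<1$, we obtain $v_t^\top Av_t\le32r^2$, and Fact 1 applies.

*Fact 3.* Let $u=(1,2,\dots,d)$. The first $d-1$ coordinates of $Au$ vanish. So, for $t\le N-2$,
$$\langle v_{t+1},u\rangle=(1-h_t\zeta_t)\langle v_t,u\rangle.$$

We now show by induction that $h_t\le1536N^{9/2}$ for $t\le N-2$. Assume that this holds for all earlier steps. Eq. (11) and Fact 2 show successively that $\theta_0,\dots,\theta_t\in\mathcal U$, with
$$|a_t-a_0|\le\xi\sum_{i<t}h_i\le\tfrac12.\tag{12}$$
Fact 3 then gives $\langle v_t,u\rangle\ge r(1-\xi\sum_{i<t}h_i)\ge r/2$, and so $\|v_t\|\ge r/(2N^{3/2})$. By Fact 1,
$$\|(\alpha_tA+\zeta_tI)v_t\|\ge\frac{v_t^\top Av_t}{8\|v_t\|}\ge\frac{\|v_t\|}{32N^2}\ge\frac r{64N^{7/2}}.$$
By Fact 2, $\|v_{t+1}-v_t\|\le24Nr$. Dividing gives $h_t\le1536N^{9/2}$, which completes the induction.

Eq. (12) therefore holds for all $t<N$, and hence $|a_t-2M|\ge\frac32$. ∎

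## E Proofs for Sec. 6

**Proof of Theorem 3(a).** Where $p\le q$, we have $p\le2w$. Hence $\mathbb P_p(z\le0)\le2W$, and similarly $\mathbb P_q(z\ge0)\le2W$. With probability at least $1-4nW$, the vector $\theta^*$ therefore strictly separates the two samples. On this event, $\hat f(a\theta^*)\to0$ as $a\to\infty$, whereas $\hat f>0$ everywhere. This is the classical non-existence of the logistic estimator under separation (Albert & Anderson, 1984). ∎

**Proof of Theorem 3(b).** Applying Eq. (9) to each coordinate gives $\int w\,\phi_i^2\le2B^2W$ and $\int w\,\phi_i^4\le2B^4W$. Hence
$$\int w\,\|\phi\|^2\le2\hat B^2W,\qquad\int w\,\|\phi\|^4\le2\hat B^4W.$$
Let $\hat W$ be the average of $|\ell'(\langle\theta^*,Z\rangle)|$ over the $2n$ signed samples, so that $\mathbb E\hat W=W$. Eq. (7) gives $p\,\ell'(z)^2+q\,\ell'(-z)^2=w$ and $(p+q)\,\ell''(z)^2\le w/4$. Using independence and bounding variances by second moments,
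$$\mathbb E\|\nabla\hat f(\theta^*)\|^2\le\frac{\hat B^2W}{2n},\qquad\mathbb E\|\nabla^2\hat f(\theta^*)-\nabla^2f(\theta^*)\|_F^2\le\frac{\hat B^4W}{8n},\qquad\operatorname{Var}\hat W\le\frac W{4n}.$$
Consider the following four events:

1. Every sample satisfies $\|\phi\|\le\hat B$.
2. $\|\nabla\hat f(\theta^*)\|<\lambda W\epsilon/22$.
3. $\nabla^2\hat f(\theta^*)\succeq(\lambda W/4)I$.
4. $\hat W\le2W$.

By a union bound over samples and coordinates, the first fails with probability at most $4nm\,e^{-(B/\sigma)^{1/s}}\le\delta/4$. By Markov's inequality and Eq. (8), the others fail with probabilities at most
$$\frac{242\hat B^2}{n\lambda^2\epsilon^2W},\qquad\frac{2\hat B^4}{n\lambda^2W},\qquad\frac1{4nW}.$$
Each is at most $\delta/4$, by the assumptions on $n$ and $\epsilon$. Suppose that all four events hold.

By Eq. (6), $\nabla^2\hat f\succeq(\lambda W/11)I$ within distance $1/\hat B$ of $\theta^*$. For $\|\theta-\theta^*\|=\epsilon$, it follows that
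$$\hat f(\theta)-\hat f(\theta^*)\ge-\epsilon\|\nabla\hat f(\theta^*)\|+\frac{\lambda W\epsilon^2}{22}>0.$$
By convexity, all minimizers lie inside this sphere, and one exists. It is unique by the Hessian bound. Thus $\|\hat\theta-\theta^*\|\le\epsilon$, and the Hessian bound holds within distance $1/(2\hat B)$ of $\hat\theta$.

Finally, Eq. (6) shows that $\hat f$ satisfies Eq. (3) with $\hat B$ in place of $B$. It also gives
$$\hat f(\hat\theta)\le\hat f(\theta^*)\le2(1+R\hat B)\hat W\le5R\hat BW.$$
Thm. 1(b) therefore applies to $\hat f$ with $D=2R$ and $\mu=\lambda/(55R\hat B)$. It gives $\|\theta_T-\hat\theta\|\le\epsilon$ after the stated number of iterations, and the triangle inequality completes the proof. ∎
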